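\documentclass[12pt,leqno]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sph}[2]{\mathrm{SPH}(#1\,|\,#2)}
\newcommand{\hS}{h^{\mathrm{S}}}
\newcommand{\hJS}{h^{\mathrm{JS}}}
\newcommand{\etaJS}{\eta^{\mathrm{JS}}}
\newcommand{\DJS}{\Delta^{\mathrm{JS}}}
\newcommand{\hM}{\widehat M}
\newcommand{\bM}{\overline M}

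\title{\Large\bf Stein's paradox for the first principal component}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein's paradox states that the sample mean can be improved at no cost once the dimension reaches three. James-Stein estimators of the first principal component carry a weaker guarantee, which holds in a limit and under a spiked model. We ask whether the paradox itself holds. For any fixed number $n\ge2$ of Gaussian observations with an arbitrary covariance, we prove that the leading sample eigenvector is inadmissible under the squared sine loss if and only if the dimension is infinite. An explicit dominating estimator truncates that eigenvector at a cutoff chosen by the data. A covariance admits such a cost-free improvement, for some sample size, exactly when the tail sums of its eigenvalues decay at most polynomially. For $n\ge3$, we also show that the asymptotic gain of the James-Stein eigenvector can be kept, almost in full, by an estimator that is never worse than the usual one.
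\end{abstract}

\section{Introduction}\label{sec:intro}

\citet{stein1956} proved that the usual estimator of a Gaussian mean in $\R^p$ is inadmissible when $p\ge3$, and \citet{james1961} exhibited an estimator that beats it. The result is a paradox because nothing is paid for the improvement. It holds at every sample size and every value of the unknown, and it sets in at a critical dimension.\footnote{\citet{brown1971} explains this dimension through the recurrence of diffusions. \citet{berger1983} treat the mean of a Gaussian process.}

A similar shrinkage has been developed for principal component analysis. Let the columns of $Y$ be $n$ observations of a mean-zero random vector whose covariance $\Sigma$ has the leading unit eigenvector $b$. Let $\ell_1\ge\dots\ge\ell_n$ be the eigenvalues of $L=Y^\top Y$, let $v$ be its leading unit eigenvector, and set
\[
 T=\tr L,\qquad \eta=Yv,\qquad h=\eta/|\eta| .
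\]
Then $|\eta|^2=\ell_1$, and $h$ is the usual estimator of $b$, the leading eigenvector of the sample covariance $YY^\top/n$. Building on \citet{goldberg2022}, \citet{shkolnik2021} shrinks $\eta$ toward the line through a unit vector $z$,
\begin{equation}\label{js}
 \etaJS=\ip z\eta z+\Big(1-\frac{\hat\nu^2}{|\eta-\ip z\eta z|^2}\Big)_+(\eta-\ip z\eta z),
 \qquad \hat\nu^2=\frac{T-\ell_1}{n-1},
\end{equation}
and sets $\hJS=\etaJS/|\etaJS|$.\footnote{There, $z=(1,\dots,1)^\top/\sqrt p$. We have rescaled $\eta$ and added the positive part. Throughout, an estimator that calls for normalizing the zero vector is set equal to $h$.} He shows that $\hJS$ reduces the angle to $b$ in a spiked model as $p\uparrow\infty$ with $n$ fixed, the high dimension and low sample (HDLS) regime. This theory has been extended by \citet{goldberg2023}, \citet{gurdogan2024} and \citet{yoon2024}, and carried to $n$ proportional to $p$ by \citet{seong2026}. In other directions, asymptotic expansions show that smoothing can improve an empirical eigenfunction \citep{pezzulli1993,silverman1996}, and \citet{sun2026} lowers the reconstruction risk at large $n$ by attenuating the sample variances.

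All of these guarantees need large $p$ or $n$, together with conditions on $\Sigma$. There is a reason for this. The sphere in $\R^p$ carries a uniform prior, for which $h$ is the unique Bayes rule. So $h$ is admissible in every finite dimension, as \citet{anderson1985} showed in a closely related model. On the other hand, the gain of $\hJS$ emerges as $p\uparrow\infty$, and at $p=\infty$ there is no uniform prior. This raises the question of whether a true Stein paradox holds in infinite dimension, the setting of functional data analysis.

We prove that it does. The recipe starts with an orthonormal basis, a unit vector $z$ and integers $N_1<N_2<\cdots$. Put $Q_0=zz^\top$, and for $k\ge1$ let $Q_k$ project onto the coordinates beyond the first $N_k$. The constants $\alpha,\beta$ and $k_0$ are specified in Assumption~\ref{asm:exp} and Theorem~\ref{thm:dom}.

\begin{itemize}
\item[\bf Step 1.] For $L_k=Y^\top Q_kY$, compute $T_k=\tr L_k$ and the Frobenius norm $A_k=\|L_k-(T_k/n)I\|$. Set $\hM=D/U$, where
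\begin{equation}\label{DU}
 D=T+\Big(\sum_{k\ge1}4^{\beta k}A_k^2\Big)^{1/2},\qquad
 U=\Big(\sum_{k\ge0}(2^{\alpha k}T_k)^{-1/2}\Big)^{-2}.
\end{equation}
\item[\bf Step 2.] If $\hM=\infty$, return $\hS=h$. Otherwise, return
\begin{equation}\label{hS}
 \hS=\frac{h-Q_Kh}{|h-Q_Kh|},\qquad K=\min\{k\ge k_0:\hM\le2^k\}.
\end{equation}
\end{itemize}

When $A_k$ is small relative to $T_k$, the tails of the $n$ observations are nearly orthogonal and of nearly equal length. This is the HDLS signature of pure noise \citep{hall2005}, and $A_k/T_k$ is a form of the sphericity statistic of \citet{john1971}. The estimator discards the part of $h$ that carries this signature. It does not depend on the scale of the data.

Our main result is that $\hS$ is never worse than $h$, for any Gaussian covariance, and is strictly better on an explicit class. One choice of the constants covers factor models with Brownian noise. The difficulty is that a signal can look like noise by accident, and the resulting harm must be repaid at the same $\Sigma$. We show that, under a suitable weighting of the risk, accidents are polynomially rare and the gain from a deeper cutoff pays for them. We also show that a polynomial tail of eigenvalues is necessary for any estimator to achieve this. Lastly, the surplus earned by $\hS$ can be spent on the finite-sample errors of $\hJS$, which turns an asymptotic guarantee into an exact one.

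Section~\ref{sec:model} sets up the model, Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves them. Auxiliary results are proved in Appendix~\ref{app}. We write $|\cdot|$ for the length and the operator norm, $\|\cdot\|$ for the Hilbert-Schmidt norm, $\top$ for the adjoint and $m=\lfloor n/2\rfloor$. Positive constants $c,C$ may change from line to line. Unless noted otherwise, they depend only on $n$ and the exponents in use.

\section{An unstructured Gaussian model}\label{sec:model}

Let $\HH$ be a real separable Hilbert space, of finite or infinite dimension. We ask only that the first principal component be well defined.

\begin{assumption}\label{asm:model}
The columns of $Y$ are a fixed number $n\ge2$ of i.i.d.\ $N(0,\Sigma)$ vectors in $\HH$. The trace-class covariance $\Sigma$ has eigenvalues $\lambda_1>\lambda_2\ge\dots\ge0$, padded with zeros if $\dim\HH<\infty$.
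\end{assumption}

This assumption is in force throughout, and $\CC$ denotes the set of all such $\Sigma$. Projecting onto $b$ gives
\begin{equation}\label{split}
 Y=\sqrt{\lambda_1}\,bx^\top+\EE,\qquad L=\lambda_1xx^\top+\EE^\top\EE,
\end{equation}
where $x\in\R^n$ is standard normal and independent of $\EE$. Let $v'$ be a leading unit eigenvector of $\EE^\top\EE$, so that $\xi=\ip x{v'}$ is standard normal. Since
$|\EE|^2+\lambda_1\xi^2\le\ell_1\le|\EE|^2+\ip b\eta^2$, we have
\begin{equation}\label{signal}
 \ip b\eta^2\ge\lambda_1\xi^2 .
\end{equation}
Also, $\ell_2\le|\EE|^2<\ell_1$ almost surely by interlacing, so $h$ is unique up to sign.

An estimator is a measurable, possibly randomized, unit vector $g=g(Y)$. We use the angle metric of \citet{shkolnik2021} and its expectation,
\[
 \sph gb=1-\ip gb^2,\qquad R(g,\Sigma)=\E_\Sigma\,\sph gb .
\]
We say that $g$ is \emph{never worse} if $R(g,\Sigma)\le R(h,\Sigma)$ for all $\Sigma\in\CC$. We call $\Sigma$ a \emph{Stein point} if some never worse $g$ has $R(g,\Sigma)<R(h,\Sigma)$. Thus $h$ is inadmissible exactly when a Stein point exists. In these terms the classical Bayes argument gives the following.

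\begin{proposition}\label{prop:finite}
No covariance of finite rank is a Stein point.
\end{proposition}

It is useful to allow partial shrinkage in the recipe. A \emph{design} consists of a unit vector $z$, with $Q_0=zz^\top$, and any self-adjoint operators $0\le Q_k\le I$ for $k\ge1$. Formulas \eqref{DU} and \eqref{hS} apply unchanged.

\begin{assumption}\label{asm:exp}
The exponents $\alpha,\beta>0$ satisfy $(\alpha+2)/\beta<\min\{1,\,m-\alpha\}$.
\end{assumption}

For example, $\alpha=1/3$ and $\beta=4$ are allowed for every $n\ge2$. Next, put $\Sigma_k=\Sigma^{1/2}Q_k\Sigma^{1/2}$, $t_k=\tr\Sigma_k$ and $a_k=\|\Sigma_k\|$. The population version of $\hM$ is $M=M(\Sigma)=d/u$, where
\[
 d=\tr\Sigma+\Big(\sum_{k\ge1}4^{\beta k}a_k^2\Big)^{1/2},\qquad
 u=\Big(\sum_{k\ge0}(2^{\alpha k}t_k)^{-1/2}\Big)^{-2}.
\]
We take $M=\infty$ if either series is infinite, and likewise for $\hM$. Note that $u\le t_0\le\lambda_1$. A finite $M$ means that the tail variance $t_k$ decays slowly while it spreads over more and more directions.

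\begin{proposition}\label{prop:mom}
If $M=\infty$, then $\hM=\infty$ almost surely. If $M<\infty$, then $\hM<\infty$ almost surely, and for every design,
\begin{enumerate}
\item[\textup{(i)}] $\E(D/d)\le C$, $\ \E(u/U)^{1/2}\le C$ and $\E(U/u)^r\le C$ for each fixed $r>0$;
\item[\textup{(ii)}] $\Prob(\hM\le sM)\le Cs^\gamma$ for each fixed $\gamma\in(0,m)$ and all $s>0$.
\end{enumerate}
\end{proposition}

\section{Stein's paradox for sample eigenvectors}\label{sec:main}

The critical dimension for the first principal component is infinite.

\begin{theorem}\label{thm:critical}
For every $n\ge2$, the estimator $h$ is inadmissible if and only if $\dim\HH=\infty$.
\end{theorem}

The ``only if'' part is Proposition~\ref{prop:finite}. The theorems below say how $h$ can be improved, where, and by how much.

\subsection{The dominating estimator}

\begin{theorem}\label{thm:dom}
Suppose Assumption~\ref{asm:exp} holds. There is a $k_*=k_*(n,\alpha,\beta)$ such that, for every $k_0\ge k_*$ and every design,
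\[
 R(\hS,\Sigma)\le R(h,\Sigma)\qquad\text{for all }\Sigma\in\CC .
\]
The inequality is strict if and only if $M(\Sigma)<\infty$.
\end{theorem}

\begin{example}\label{ex:bm}
Let $\HH=L^2[0,1]$ and let $\Gamma$ be the covariance of Brownian motion. Its eigenfunctions are $e_j(t)=\sqrt2\sin((j-\frac12)\pi t)$, with eigenvalues of order $j^{-2}$. Take $z=e_1$, $N_k=32^k$, $\alpha=5.05$ and $\beta=7.45$. Assumption~\ref{asm:exp} holds for $n\ge12$. If $c_1\Gamma\le\Sigma\le c_2\Gamma$ for some $c_1,c_2>0$, then $t_k\asymp2^{-5k}$ and $a_k\asymp2^{-7.5k}$, so $M<\infty$. One estimator is therefore strictly better than $h$ for every process
\[
 y(t)=\sum_{i=1}^q\xi_if_i(t)+\int_0^t\varsigma(s)\,dB_s
\]
with covariance in $\CC$. Here the $\xi_i$ are standard normal and independent of each other and of the Brownian motion $B$, while $f_i(0)=0$, $f_i'\in L^2$, and the function $\varsigma$ is bounded away from $0$ and $\infty$. None of $q,f_i,\varsigma$ need be known, and nothing is lost at any other Gaussian covariance.
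\end{example}

\begin{remark}
If the mean is unknown, centering leaves $n-1$ independent mean-zero observations, to which the theorem applies when $n\ge3$. We have not computed $k_*$, and at a given $\Sigma$ the gain of $\hS$ may be very small. Section~\ref{sec:size} shows that the attainable gain can be large.
\end{remark}

\subsection{The reach of the paradox}

Unlike the James-Stein estimator of a mean, $\hS$ ties with the usual estimator at some parameters. This cannot be avoided. Put
\[
 \Lambda_N=\sum_{j>N}\lambda_j,\qquad \kappa_n=\max\Big\{\frac1{20},\frac{m-1}4\Big\}.
\]

\begin{theorem}\label{thm:where}
Let $\Sigma\in\CC$.
\begin{enumerate}
\item[\textup{(i)}] If $\liminf_N N^\kappa\Lambda_N>0$ for some $\kappa<\kappa_n$, then $\Sigma$ is a Stein point.
\item[\textup{(ii)}] If $\liminf_N N^{n(n+1)/4}\Lambda_N=0$, then every never worse estimator equals $\pm h$ almost surely under $\Sigma$.
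\end{enumerate}
Consequently, $\Sigma$ is a Stein point for some sample size if and only if $\Lambda_N\ge N^{-\kappa}$ for some $\kappa$ and all large $N$. It is then a Stein point for all large sample sizes.
\end{theorem}

\begin{remark}
A covariance with $\lambda_j\asymp j^{-1-\kappa}$ is a Stein point if $n\ge8\kappa+4$, and is not one if $n(n+1)<4\kappa$. We do not determine the critical sample size between these bounds. A covariance with exponentially decaying eigenvalues is never a Stein point.
\end{remark}

\subsection{The James-Stein gain at no cost}\label{sec:size}

Let $\hJS$ in \eqref{js} use the vector $z$ of the design. For $\varepsilon\in(0,1)$ and $\rho>0$, define $h^\sharp$ by tossing an independent coin.\footnote{The coin can be read off $\pm v$, which is uniformly distributed and independent of $YY^\top$. Everything else is, up to sign, a function of $YY^\top$.} With probability $\varepsilon/3$, return $\hS$. Otherwise, return $\hJS$ on the event
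\begin{equation}\label{guard}
 G=\{\hM\le2^{k_0},\ \ell_2-\ell_n\le\rho T\},
\end{equation}
and $h$ on its complement.

\begin{theorem}\label{thm:js}
Suppose $n\ge3$ and Assumption~\ref{asm:exp} holds. For every $\varepsilon\in(0,1)$ and $M_0<\infty$ there are $k_0$ and $\rho,\rho_0>0$ such that, for every design, $h^\sharp$ is never worse and
\[
 \Prob_\Sigma(h^\sharp=\hJS)\ge1-\varepsilon\qquad
 \text{whenever }M(\Sigma)\le M_0\text{ and }\lambda_2\le\rho_0\tr\Sigma .
\]
\end{theorem}

\begin{example}\label{ex:hdls}
Take a Gaussian version of the HDLS model of \citet{shkolnik2021}, with the covariance divided by $p$. It has the form $\lambda_1bb^\top+\Gamma_p$ on $\R^p$, where $\Gamma_pb=0$, $\tr\Gamma_p=\delta^2$ and $|\Gamma_p|\to0$. Keep $\lambda_1$ and $\delta$ fixed, and let $z\in\R^p$ have $\ip zb$ bounded away from zero. Now append independent coordinates $j>p$ with variances
\[
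 \frac{\omega\kappa}p\Big(\frac jp\Big)^{-1-\kappa},\qquad\kappa=\frac1{25}.
\]
Their total variance tends to $\omega$, which may be any small positive number. For $N_k=2^{8k}p$ we have $t_k\asymp2^{-0.32k}$ and $a_k=O(2^{-4.32k})$, uniformly in $p$. With $\alpha=1/3$ and $\beta=4$, it follows that $M$ is bounded in $p$, while $\lambda_2\to0$. So for all large $p$, the never worse estimator $h^\sharp$ has a risk within $\varepsilon$ of that of $\hJS$. By Proposition~\ref{prop:finite}, a never worse estimator gains nothing when $\omega=0$.

Suppose further that $b=z$. The last case in the proof of Lemma~\ref{lem:guard} shows that, in probability,
\[
 \sph\hJS b\to0,\qquad\sph hb\to\frac{\delta^2+\omega}{\lambda_1|x|^2+\delta^2+\omega}.
\]
Taking $\delta$ large, we see that for $n\ge3$ and $\dim\HH=\infty$, the supremum of $R(h,\Sigma)-R(g,\Sigma)$ over $\Sigma\in\CC$ and never worse $g$ equals one. This is the full range of the loss.
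\end{example}

\section{Proofs of the main results}\label{sec:proofs}

Theorem~\ref{thm:dom} is proved in three steps.
\begin{enumerate}
\item[(1)] We bound the effect of shrinkage on a single data set (Section~\ref{sec:key}).
\item[(2)] We show that the gain exceeds the harm when the loss is weighted by $T^2$ (Section~\ref{sec:weighted}).
\item[(3)] We remove the weight, using that $\CC$ is closed under exponential tilting by $T$ (Section~\ref{sec:tilt}).
\end{enumerate}
Theorems~\ref{thm:js} and~\ref{thm:where} and Proposition~\ref{prop:finite} are proved in Sections~\ref{sec:spend}--\ref{sec:converse}. Theorem~\ref{thm:critical} then follows from Proposition~\ref{prop:finite} and from Theorem~\ref{thm:where}(i) applied to $\lambda_j=j^{-26/25}$.

\subsection{The key inequality}\label{sec:key}

Let $\Delta=\sph hb-\sph\hS b$ be the improvement in the loss.

\begin{lemma}\label{lem:key}
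Suppose $\hM<\infty$, and put $\phi=\ip b\eta$, $\psi=\ip{Q_Kb}\eta$ and $\tau=\ip\eta{Q_K\eta}$. Then
\[
 T^2\Delta\ge\tfrac12\phi^2\tau-2n|\phi\psi|T .
\]
\end{lemma}

\begin{proof}
If $Q_K\eta=\eta$, then $\Delta=0$, $\psi=\phi$ and $\tau\le T$, so the claim holds. Otherwise, $(I-Q_K)^2\le I-Q_K$ gives $0<|\eta-Q_K\eta|^2\le\ell_1-\tau$. Hence
\[
 \Delta\ge(\phi-\psi)^2\Big(\frac1{\ell_1}+\frac\tau{\ell_1^2}\Big)-\frac{\phi^2}{\ell_1}
 \ge\frac{\psi^2-2\phi\psi}{\ell_1}+\Big(\frac{\phi^2}2-\psi^2\Big)\frac\tau{\ell_1^2}
 \ge\frac{\phi^2\tau}{2\ell_1^2}-\frac{2|\phi\psi|}{\ell_1},
\]
where the last step uses $\tau\le\ell_1$. Multiply by $T^2$ and use $\ell_1\le T\le n\ell_1$.
\end{proof}

\subsection{The weighted gain}\label{sec:weighted}

Put $\bM=\max\{M,2^{k_0}\}$. By Assumption~\ref{asm:exp} we may fix $\sigma\in(0,1)$ such that
\begin{equation}\label{sigma}
 \gamma:=\alpha+\sigma<m\qquad\text{and}\qquad\zeta:=\sigma\beta-\alpha-2>0 .
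\end{equation}

\begin{proposition}\label{prop:weighted}
There are $c>0$ and $k_*$, depending only on $n,\alpha,\beta$, such that $\E(T^2\Delta)\ge c\,u^2\bM^{-\alpha}$ whenever $k_0\ge k_*$ and $M<\infty$.
\end{proposition}

\begin{proof}
We bound the two terms in Lemma~\ref{lem:key}. No constant below depends on $k_0$.

\emph{The gain.} By \eqref{DU} and \eqref{hS}, on the event $\{K=k\}$ we have
\begin{equation}\label{onK}
 T\le D\le2^kU,\qquad T_k\ge2^{-\alpha k}U,\qquad A_k\le2^{-\beta k}D\le2^{(1-\beta)k}U .
\end{equation}
Since $\beta>\alpha+2$, it follows for $2^{k_0}\ge2n$ that
\[
 \tau=\ip v{L_Kv}\ge T_K/n-A_K\ge2^{-\alpha K}U\,(1/n-2^{-K})\ge2^{-\alpha K}U/(2n).
\]
By Proposition~\ref{prop:mom}(i) and Markov's inequality, there is a $c_0\in(0,1)$ such that
\[
 \Prob(\xi^2\ge c_0,\ U\ge c_0u,\ D\le d/c_0)\ge1/2 .
\]
On this event $\hM\le M/c_0^2$, so $2^K\le2\bM/c_0^2$. Also $\phi^2\ge\lambda_1\xi^2\ge c_0u$ by \eqref{signal}. As $\phi^2\tau\ge0$ everywhere,
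\begin{equation}\label{gain}
 \E(\phi^2\tau)\ge c\,u^2\bM^{-\alpha}.
\end{equation}

\emph{The harm.} The vectors $Y^\top b$ and $Y^\top Q_kb$ have i.i.d.\ centered normal entries. Their variances are $\lambda_1$ and
\[
 |\Sigma^{1/2}Q_kb|^2=|\Sigma_kb|^2/\lambda_1\le a_k^2/\lambda_1 ,
\]
where we used $\Sigma^{1/2}b=\sqrt{\lambda_1}\,b$. By the Cauchy-Schwarz inequality, each positive moment of $W_k=|Y^\top b|\,|Y^\top Q_kb|/a_k$ is at most a constant. On $\{K=k\}$ we have both $|\phi\psi|\le T$ and $|\phi\psi|\le a_kW_k$, where $a_k\le2^{-\beta k}Mu$. Together with \eqref{onK}, these give
\begin{equation}\label{path}
 |\phi\psi|T\le(a_kW_k)^\sigma T^{2-\sigma}
 \le u^2\bM^\sigma\,2^{(2-\sigma-\sigma\beta)k}\;W_k^\sigma(U/u)^{2-\sigma}.
\end{equation}
Fix $\gamma'\in(\gamma,m)$. For $k\ge k_0$ we have $\Prob(K=k)\le C(2^k/\bM)^{\gamma'}$. This follows from Proposition~\ref{prop:mom}(ii) if $\bM=M$, and it is trivial if $\bM=2^{k_0}$. The random factor on the right of \eqref{path} has bounded moments of every positive order. So by H\"older's inequality, its expectation on $\{K=k\}$ is at most $C\,\Prob(K=k)^{\gamma/\gamma'}\le C(2^k/\bM)^\gamma$. Summing over $k$ and using \eqref{sigma}, we obtain
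\begin{equation}\label{harm}
 \E(|\phi\psi|T)\le Cu^2\bM^{\sigma-\gamma}\sum_{k\ge k_0}2^{(2-\sigma-\sigma\beta+\gamma)k}
 \le C\,2^{-\zeta k_0}u^2\bM^{-\alpha}.
\end{equation}
For large $k_0$, the claim follows from \eqref{gain}, \eqref{harm} and Lemma~\ref{lem:key}.
\end{proof}

\subsection{Removing the weight}\label{sec:tilt}

\begin{lemma}\label{lem:tilt}
Let $F=F(Y,b)$ be bounded and measurable, with $\E_\Sigma(T^2F)\ge0$ for all $\Sigma\in\CC$. Then $\E_\Sigma F\ge0$ for all $\Sigma\in\CC$. Moreover, $\E_\Sigma F>0$ if $\E_{\Sigma'}(T^2F)>0$ for every $\Sigma'\in\CC$ with $\Prob_{\Sigma'}$ equivalent to $\Prob_\Sigma$.
\end{lemma}

\begin{proof}
In the eigenbasis of $\Sigma$, the entries of $Y$ are independent normals and $T$ is the sum of their squares. For $\theta>0$, reweighting $\Prob_\Sigma$ by $e^{-\theta T}/\E_\Sigma e^{-\theta T}$ therefore produces the equivalent law $\Prob_{\Sigma(\theta)}$, where $\Sigma(\theta)=\Sigma(I+2\theta\Sigma)^{-1}$. The map $\lambda\mapsto\lambda/(1+2\theta\lambda)$ is strictly increasing, so $\Sigma(\theta)$ lies in $\CC$ and has the same leading eigenvector $b$. Since $\int_0^\infty\theta e^{-\theta T}T^2\,d\theta=1$, Fubini's theorem gives
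\[
 \E_\Sigma F=\int_0^\infty\theta\;\E_\Sigma(e^{-\theta T})\;\E_{\Sigma(\theta)}(T^2F)\,d\theta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dom}]
If $M=\infty$, then $\Delta=0$ almost surely. If $M<\infty$, then $\E(T^2\Delta)>0$ by Proposition~\ref{prop:weighted}. By Proposition~\ref{prop:mom}, $M<\infty$ is the same as $\Prob(\hM<\infty)=1$, a property shared by equivalent laws. Now apply Lemma~\ref{lem:tilt} to $F=\Delta$.
\end{proof}

\begin{remark}\label{rem:finite}
The proof also gives a bound for a recipe with finitely many levels, which can be used in $\R^p$. Stop both series in \eqref{DU}, and those for $d$ and $u$, at some $J\ge k_0$, and return $h$ when $K>J$. Then \eqref{harm} still holds, and \eqref{gain} holds if $2\bM/c_0^2\le2^J$. In the remaining case, \eqref{harm} is at most $C2^{-\alpha J}u^2\le C2^{-\alpha J}\E T^2$. Lemma~\ref{lem:tilt} with $F=\Delta+C2^{-\alpha J}$ shows that the risk is at most $R(h,\Sigma)+C2^{-\alpha J}$ for every $\Sigma\in\CC$.
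\end{remark}

\subsection{Spending the surplus}\label{sec:spend}

Let $\DJS=\sph hb-\sph\hJS b$, with negative part $\DJS_-$. The second condition in \eqref{guard} makes the harm of $\hJS$ small, uniformly over all covariances.

\begin{lemma}\label{lem:guard}
Let $n\ge3$, and let $e(\rho)$ be the supremum of $\E_\Sigma(\DJS_-;\ \ell_2-\ell_n\le\rho T)$ over $\Sigma\in\CC$ and unit vectors $z$. Then $e(\rho)\to0$ as $\rho\downarrow0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:js}]
By Proposition~\ref{prop:mom}(i), we can choose $k_0\ge k_*$ so that $\Prob(\hM>2^{k_0})\le\varepsilon/3$ whenever $M\le M_0$. Constants may now depend on $k_0$. Averaged over the coin, the improvement of $h^\sharp$ is at least
\[
 F=(\varepsilon/3)\Delta-f,\qquad f=\DJS_-1_G\in[0,1].
\]
If $M=\infty$, then $F=0$ almost surely. If $M<\infty$, Proposition~\ref{prop:mom}(ii) gives $\E f\le\min\{e(\rho),C\bM^{-\gamma}\}$. Fix $r\in(\alpha/\gamma,1)$. Since $T\le2^{k_0}U$ on $G$, H\"older's inequality yields
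\[
 \E(T^2f)\le C\,\E(U^2f)\le Cu^2(\E f)^r\le C\,e(\rho)^{r-\alpha/\gamma}\,u^2\bM^{-\alpha}.
\]
By Proposition~\ref{prop:weighted} and Lemma~\ref{lem:guard}, one small $\rho$ makes $\E(T^2F)\ge0$ for all $\Sigma$ and all designs. Lemma~\ref{lem:tilt} shows that $h^\sharp$ is never worse.

Next, \eqref{split} and interlacing give $\ell_2-\ell_n\le2\|\EE^\top\EE-\Lambda_1I\|$, and
\[
 \E\|\EE^\top\EE-\Lambda_1I\|^2=n(n+1)\sum_{j\ge2}\lambda_j^2\le n(n+1)\lambda_2\tr\Sigma .
\]
By \eqref{jensen} below, $T/\tr\Sigma$ is bounded away from zero in probability, uniformly in $\Sigma$. So for small $\rho_0$, the bound $\lambda_2\le\rho_0\tr\Sigma$ implies $\Prob(\ell_2-\ell_n>\rho T)\le\varepsilon/3$. The coin and the two conditions in \eqref{guard} thus each exclude $\hJS$ with probability at most $\varepsilon/3$.
\end{proof}

\subsection{Designs for a polynomial tail}\label{sec:design}

\begin{proof}[Proof of Theorem~\ref{thm:where}\textup{(i)}]
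By Theorem~\ref{thm:dom}, it suffices to find exponents and a design with $M(\Sigma)<\infty$. Constants here may depend on $\Sigma$. We have $\kappa>0$ and $\Lambda_N\ge cN^{-\kappa}$ for all $N\ge1$.

We first choose $\vartheta,\epsilon>0$, and $\alpha,\beta$ obeying Assumption~\ref{asm:exp}, such that
\begin{equation}\label{room}
 \alpha>\alpha_0:=(1+\epsilon)\kappa\vartheta\qquad\text{and}\qquad\beta<\alpha_0+\vartheta/2 .
\end{equation}
If $\kappa<1/20$, take $\vartheta=8$, $\beta=4$, and $\epsilon,\alpha$ with $\alpha_0<\alpha<2/5$. If $\kappa<(m-1)/4$, take $\vartheta>4$ and $\epsilon$ with $\alpha_0<m-1$. Then take $\alpha<m-1$ and $\beta$ so close to their bounds in \eqref{room} that $\beta>\alpha+2$.

Put $n_k=\lceil2^{\vartheta k}\rceil$ and $B=2\kappa(1+\epsilon)/\epsilon$. For each large $k$, some integer $N\in[n_k,n_k^{1+\epsilon}]$ has
\[
 \lambda_{N+1}\le(B/N)\Lambda_N .
\]
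Otherwise $\Lambda_{N+1}\le e^{-B/N}\Lambda_N$ throughout this range. At $N'=\lfloor n_k^{1+\epsilon}\rfloor+1$ we would get $\Lambda_{N'}\le n_k^{-2\kappa(1+\epsilon)}\tr\Sigma$, which contradicts the lower bound on $\Lambda_{N'}$ for large $k$.

Such an $N$ has $\Lambda_N\ge c_12^{-\alpha_0k}$ for a constant $c_1>0$. Let $Q_k$ be $c_12^{-\alpha_0k}/\Lambda_N$ times the projection onto the eigenvectors of $\Sigma$ with index above $N$. Then $0\le Q_k\le I$ and
\[
 t_k=c_12^{-\alpha_0k},\qquad a_k\le t_k(\lambda_{N+1}/\Lambda_N)^{1/2}\le C2^{-(\alpha_0+\vartheta/2)k}.
\]
Take $z=b$, and $Q_k=I$ for the finitely many remaining $k\ge1$. By \eqref{room}, $M<\infty$.
\end{proof}

\subsection{The converse}\label{sec:converse}

We use the uniform prior, as in \citet{anderson1985}, but on a subspace and in the presence of a small tail. Write $h(X)$ for the usual estimator computed from data $X$, and $\Pi_V$ for the projection onto $V$.

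\begin{lemma}\label{lem:bayes}
Let $V\subset\HH$ be a subspace with $2\le\dim V<\infty$, and let $\Gamma$ be a covariance that vanishes on $V$, with $|\Gamma|<2$. Draw $b$ uniformly from the unit sphere of $V$, and then draw $Y$ with covariance $\Pi_V+bb^\top+\Gamma$. Put $X=\Pi_VY$. Every never worse $g$ satisfies
\begin{equation}\label{bayes}
 \E\big[w(X)\,\sph{g(Y)}{h(X)}\big]\le\E\,\sph{h(Y)}{h(X)} .
\end{equation}
Here $w\ge0$ is a continuous function of the eigenvalues $l_1\ge l_2\ge\cdots$ of $X^\top X$. It depends only on $n$ and $\dim V$, and it is positive when $l_1>l_2$. If $\dim V=n$, the right side of \eqref{bayes} is at most $C\tr\Gamma$.
\end{lemma}

\begin{proof}
The inverse of $I+bb^\top$ is $I-bb^\top/2$, so the posterior density of $b$ is proportional to $\exp(|X^\top b|^2/4)$. In an eigenbasis of $XX^\top$ on $V$, this equals $\exp(\sum_il_ib_i^2/4)$, with $l_i=0$ for $i>n$. By sign symmetry, $B=\E(bb^\top\,|\,Y)$ is diagonal in that basis, with entries $B_i\in[0,1]$. Exchanging $b_1$ and $b_j$ shows that $B_1-B_j$ is a positive multiple of
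\[
 \int(b_1^2-b_j^2)\big(1-e^{-(l_1-l_j)(b_1^2-b_j^2)/4}\big)\,e^{\sum_il_ib_i^2/4}\,db,
\]
which is positive when $l_1>l_j$. Put $w=B_1-\max_{j>1}B_j$. For every unit vector $g\in\HH$,
\[
 B_1-\sph g{h(X)}\le\ip g{Bg}\le B_1-w\,\sph g{h(X)} .
\]
A never worse $g$ has $\E\ip g{Bg}\ge\E\ip{h(Y)}{Bh(Y)}$, and \eqref{bayes} follows.

For the last claim, put $Y'=Y-X$, so that $L=X^\top X+Y'^\top Y'$ and $l_1\le\ell_1\le l_1+|Y'|^2$. Let $v_1$ be the leading unit eigenvector of $X^\top X$. Then
\[
 l_1\le\ip v{Lv}\le l_1-(l_1-l_2)(1-\ip v{v_1}^2)+|Y'|^2 .
\]
Since $\ip{h(Y)}{h(X)}^2=(l_1/\ell_1)\ip v{v_1}^2$, we deduce that
\[
 \sph{h(Y)}{h(X)}\le(1-l_1/\ell_1)+(1-\ip v{v_1}^2)\le2|Y'|^2/(l_1-l_2).
\]
Now $Y'$ is independent of $X$, and $\E|Y'|^2\le n\tr\Gamma$. The density of $X$ on $V^n$ is
\begin{equation}\label{mix}
 f_0(X)=C\,e^{-\|X\|^2/2}\int e^{|X^\top b|^2/4}\,db\le C\,e^{-\|X\|^2/4}.
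\end{equation}
By the Wishart eigenvalue formula \citep[Section 3.2]{muirhead1982}, when $\dim V=n$ the $l_i$ have a density of at most $C\prod_il_i^{-1/2}e^{-l_i/4}\prod_{i<j}(l_i-l_j)$. Hence $\E(l_1-l_2)^{-1}\le C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
We show that a never worse $g$ equals $\pm h$ almost surely. If $\Sigma$ has rank one, this holds because $R(h,\Sigma)=0$. Otherwise, apply Lemma~\ref{lem:bayes} with $V$ the range of $\Sigma$ and $\Gamma=0$. The right side of \eqref{bayes} vanishes, so $g=\pm h$ Lebesgue almost everywhere on $V^n$.
\end{proof}

For infinite rank, we take $V$ to be the span of the truncated observations. The next lemma bounds the price of this choice.

\begin{lemma}\label{lem:density}
Let the $n$ columns of $X$ be i.i.d.\ centered, nondegenerate Gaussian vectors in $\R^N$, where $N>n$. Given their span $V$, the matrix $X$ has a Lebesgue density on $V^n$ that is at most $C\,N^{n(n+1)/4}\det(X^\top X)^{-n/2}$, where $C$ depends only on $n$.
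\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:where}\textup{(ii)}]
Finite rank was treated above, so let $\Sigma$ have infinite rank. Take $N>n$ with $\lambda_{N+1}<2$. Let $X$ be the projection of $Y$ onto the first $N$ eigenvectors of $\Sigma$, and let $V$ be the span of its columns. Then $Y-X$ is independent of $X$, and its columns have a covariance $\Gamma$ that vanishes on $V$, with $\tr\Gamma=\Lambda_N$.

Let $\mathcal O$ be the open set of positive definite $n\times n$ matrices with a simple largest eigenvalue, and let $\mathcal K\subset\mathcal O$ be compact. Let $f_0$ be as in \eqref{mix}. On $\{X^\top X\in\mathcal K\}$, both $wf_0$ and $\det(X^\top X)$ have positive lower bounds that do not depend on $N$ or $V$. By Lemma~\ref{lem:density}, on this set the density of $X$ given $V$ is at most $C_{\mathcal K}N^{n(n+1)/4}\,wf_0$. We apply Lemma~\ref{lem:bayes} for each fixed $V$ and then average over $V$. For a never worse $g$, this gives
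\[
 \E_\Sigma\big[\sph{g(Y)}{h(X)};\ X^\top X\in\mathcal K\big]\le C_{\mathcal K}\,N^{n(n+1)/4}\Lambda_N .
\]
Let $N\uparrow\infty$ along a subsequence on which the right side tends to zero. Almost surely, $X^\top X\to L$ and $h(X)\to h$ up to sign. By Fatou's lemma, $g=\pm h$ almost surely on the event that $L$ lies in the interior of $\mathcal K$. Countably many such interiors cover $\mathcal O$, and $L\in\mathcal O$ almost surely. This proves (ii). The last assertion of the theorem follows from (i) and (ii) because $\kappa_n\to\infty$.
\end{proof}

\appendix
\section{Auxiliary proofs}\label{app}

Let $W$ be a centered Gaussian vector in a Hilbert space, with $0<\E|W|^2<\infty$. Then $|W|^2/\E|W|^2$ is a convex combination of $\chi^2_1$ variables. By Jensen's inequality,
\begin{equation}\label{jensen}
 \E\big(|W|^2/\E|W|^2\big)^r\le\max\{1,\E(\chi_1^2)^r\}<\infty\qquad(r>-1/2).
\end{equation}

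\begin{proof}[Proof of Proposition~\ref{prop:mom}]
Suppose first that $M<\infty$. The matrix $L_k$ has the law of $\sum_i\mu_ix_ix_i^\top$, where the $\mu_i$ are the eigenvalues of $\Sigma_k$ and the $x_i\in\R^n$ are i.i.d.\ standard normal. Hence $\E A_k^2=(n-1)(n+2)a_k^2$, and so $\E D\le Cd$.

The weights $\pi_k=u^{1/2}(2^{\alpha k}t_k)^{-1/2}$ sum to one, and
\[
 (u/U)^{1/2}=\sum_k\pi_k(T_k/t_k)^{-1/2}.
\]
Each $T_k/t_k$ is a convex combination of $\chi_n^2$ variables, so $\E(u/U)^{1/2}\le\E(\chi_n^2)^{-1/2}$. This is finite since $n\ge2$. In particular, $\hM<\infty$ almost surely. Jensen's inequality also gives $U/u\le\sum_k\pi_kT_k/t_k$. The right side is the squared length of a Gaussian vector and has mean $n$, so \eqref{jensen} completes (i).

For (ii), let $y_i$ be the columns of $Y$. For $1\le j\le m$, put
\[
 D_j=|y_{2j-1}|\,|y_{2j}|+S_j,\qquad S_j^2=\sum_{k\ge1}4^{\beta k}\ip{y_{2j-1}}{Q_ky_{2j}}^2 .
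\]
The $D_j$ are i.i.d. Also $D_j\le D$, because $A_k$ bounds each off-diagonal entry of $L_k$ in absolute value. Fix $r\in(0,1)$. By \eqref{jensen} and independence, $\E(|y_1||y_2|)^{-r}\le C(\tr\Sigma)^{-r}$. Given $y_1$, the variable $S_1^2$ is the squared length of a Gaussian vector, with mean $\sum_{k\ge1}4^{\beta k}|\Sigma^{1/2}Q_ky_1|^2$. The latter is again such a squared length, with mean $\sum_{k\ge1}4^{\beta k}a_k^2=(d-\tr\Sigma)^2$. Two applications of \eqref{jensen} give $\E S_1^{-r}\le C(d-\tr\Sigma)^{-r}$. One of $\tr\Sigma$ and $d-\tr\Sigma$ is at least $d/2$, so $\E(d/D_1)^r\le C$. Therefore
\[
 \E(d/D)^{rm}\le\prod_{j=1}^m\E(d/D_j)^r\le C .
\]
Given $\gamma<m$, choose $r$ with $rm>\gamma$. As $M/\hM=(d/D)(U/u)$, H\"older's inequality and (i) give $\E(M/\hM)^\gamma\le C$. Markov's inequality yields (ii).

Now suppose that $M=\infty$. If some $t_k=0$, then $T_k=0$ and $\hM=\infty$ almost surely. Otherwise, stop all the series at $k=J$ to define $\hM_J\le\hM$ and finite $M_J\uparrow\infty$. The argument above applies to these, with the same constants. So $\Prob(\hM\le s)\le C(s/M_J)^\gamma\to0$ for every $s>0$.
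\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:guard}]
Consider any sequence of triples $(\Sigma,z,\rho)$ with $\rho\to0$. It suffices to show that the expectation tends to zero along a subsequence. By scale invariance, take $\tr\Sigma=1$. Realize all the models with the same i.i.d.\ standard normal vectors $x=x_1,x_2,\ldots\in\R^n$, so that
\[
 L=I+\sum_j\lambda_j(x_jx_j^\top-I).
\]
Pass to a subsequence on which $\ip zb$ converges and each $\lambda_j$ has a limit $\lambda_j^*$. Since $\lambda_j\le1/j$, we have $\sum_j(\lambda_j-\lambda_j^*)^2\to0$. So $L$ converges in mean square to the matrix $L^*$ built from the $\lambda_j^*$. Limits below are in probability, and there are three cases.

Suppose $\lambda_2^*>0$. Given $x_3,x_4,\dots$, linear dependence of $I,L^*$ and $(L^*)^2$ is a polynomial equation in $(x_1,x_2)$. Since $n\ge3$, it fails when $x_1$ and $x_2$ are orthogonal with large and very different lengths. So $L^*$ has at least three distinct eigenvalues almost surely, and $\Prob(\ell_2-\ell_n\le\rho T)\to0$.

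Suppose $\lambda_1^*=0$. Then $\ell_1\to1$ and $\DJS_-\le\ip hb^2\le\lambda_1|x|^2/\ell_1\to0$.

Suppose $\lambda_1^*>0=\lambda_2^*$. This is the setting of \citet{shkolnik2021}, whose computation we adapt. With $\delta^2=1-\lambda_1^*$, we have $\EE^\top\EE\to\delta^2I$ and $\EE^\top z\to0$. Hence $\hat\nu^2\to\delta^2$, and $v\to x/|x|$ for a suitable choice of sign. Thus $\eta=\phi b+\EE v$, where
\[
 \phi\to\sqrt{\lambda_1^*}\,|x|>0,\qquad|\EE v|^2\to\delta^2,\qquad\ip{\EE v}b=0,\qquad\ip{\EE v}z\to0 .
\]
For $P=I-zz^\top$, it follows that $\ip z\eta=\ip z{\phi b}+o(1)$ and
\[
 |P\eta|^2-\hat\nu^2=\phi^2|Pb|^2+o(1)=\ip{\phi b}{P\eta}+o(1).
\]
If $\delta=0$ and $|Pb|\to0$, then $|\etaJS-\eta|\le|P\eta|\to0$, so $\DJS\to0$. Otherwise $|P\eta|$ has a positive limit. Then \eqref{js} shows that $\etaJS$ differs by $o(1)$ from the orthogonal projection of $\phi b$ onto the span of $z$ and $\eta$. This projection has length at least $\phi^2/|\eta|$, which has a positive limit. No vector in that span, and in particular not $\eta$, makes a smaller angle with $b$. So $\DJS_-\to0$.

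In each case, bounded convergence completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
Write $X=AZ$, where $A$ is invertible and $Z$ is an $N\times n$ standard normal matrix. Conditioning on $V$ is the same as conditioning on the span $V'=A^{-1}V$ of $Z$. The linear Blaschke-Petkantschin formula \citep[Theorem 7.2.1]{schneider2008} states that Lebesgue measure on $N\times n$ matrices is a constant multiple of $\det(Z^\top Z)^{(N-n)/2}\,dZ\,dV'$. Here $dZ$ is Lebesgue measure on $(V')^n$, and $dV'$ is the invariant measure on $n$-dimensional subspaces. So given $V'$, the matrix $Z$ has the density
\[
 c_N\det(Z^\top Z)^{(N-n)/2}e^{-\|Z\|^2/2}.
\]
The map $Z\mapsto AZ$ from $(V')^n$ to $V^n$ has the constant Jacobian $(\det X^\top X/\det Z^\top Z)^{n/2}$. Hence the conditional density of $X$ is
\[
 c_N\det(Z^\top Z)^{N/2}e^{-\|Z\|^2/2}\det(X^\top X)^{-n/2}\le c_N(N/e)^{nN/2}\det(X^\top X)^{-n/2},
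\]
where we maximized over the eigenvalues of $Z^\top Z$. The squared determinant of an $n\times n$ standard normal matrix is distributed as a product of independent $\chi_1^2,\dots,\chi_n^2$ variables. By Stirling's formula,
\[
 \frac1{c_N}=(2\pi)^{n^2/2}\prod_{i=1}^n\E(\chi_i^2)^{(N-n)/2}
 \ge c\prod_{i=1}^n(N/e)^{N/2}N^{-(n-i+1)/2}
 =c\,(N/e)^{nN/2}N^{-n(n+1)/4}.
\]
The last two displays give the claim.
\end{proof}

\end{document}
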